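# Sharp Step Size Thresholds for Inexact and Stochastic Conditional Gradient with Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silveti-Falls, Molinari and Fadili showed that their algorithm ICGALP has weakly convergent multipliers and an ergodic Lagrangian gap of order $1/\sum_{i\le k}\gamma_i$, provided five series built from the step sizes $\gamma_k$, the smoothing parameters and the errors converge. We determine how far these hypotheses can be relaxed in their setting: Hilbert spaces, nonincreasing open loop steps, a bounded penalty, and a dual step proportional to the primal one. For objectives with $\tau$-Hölder gradient, each series must converge for either conclusion to hold on all problems, as long as the errors and the ratio of step size to smoothing parameter stay bounded.

Our main result concerns their one-sample variance reduction scheme under bounded variance. Among positive nonsummable averaging weights, some choice guarantees the two conclusions if and only if $\sum_k\gamma_k^{(1+3\tau)/(1+2\tau)}<\infty$. The limiting ergodic exponent is therefore $\tau/(1+3\tau)$, which exceeds the known $\tau/(3+\tau)$ when $\tau<1$. For every choice of steps and weights, we construct one infinite-dimensional problem on which the ergodic gap is $\Omega(k^{-\tau/(1+3\tau)})$ at every iteration. In particular, the exponent $1/4$ of the Lipschitz-smooth case cannot be improved for this algorithm.

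**Key words.** Conditional gradient; augmented Lagrangian; lower bounds; variance reduction; Hölder smoothness.

## 1 Introduction

### 1.1 Problem Statement

The algorithm ICGALP [1], an inexact version of CGALP [2], is designed for
$$\min_{x\in\mathcal H_p}\{f(x)+g(Tx)+h(x):Ax=b\}.\tag{$\mathscr P$}$$
The convex functions $f$, $g$ and $h$ are accessed through a gradient, a proximal mapping and a linear minimization oracle, respectively. We fix $\tau\in\,]0,1]$ and take $\nabla f$ to be $\tau$-Hölder.

Let $\mathcal L(x,\mu)=f(x)+g(Tx)+h(x)+\langle\mu,Ax-b\rangle$. For primal iterates $x_k$, multipliers $\mu_k$ and step sizes $\gamma_k$, put
$$\Gamma_K=\sum_{k=0}^K\gamma_k,\qquad \bar x_K=\frac1{\Gamma_K}\sum_{k=0}^K\gamma_kx_{k+1}.$$
Two central conclusions of [1] are the following.

- **(W)** The sequence $(\mu_k)$ converges weakly to a dual solution.
- **(R)** For every saddle point $(x^\star,\mu^\star)$, one has $\mathcal L(\bar x_K,\mu^\star)-\mathcal L(x^\star,\mu^\star)=O(1/\Gamma_K)$.

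Larger steps improve (R), but the summability hypotheses of [1] limit their size. We ask which of these limits belong to the algorithm and which only to its analysis.

### 1.2 Contribution and prior work

Our first result, Theorem 4.6, is a converse to the convergence theorem of [1]. Under the boundedness conditions given in the abstract, if any of the five series diverges, then (W) and (R) both fail on a problem with one scalar constraint and a Slater point. With exact oracles, some smoothing schedule guarantees them precisely when $\sum_k\gamma_k^{1+\min\{\tau,1/2\}}<\infty$.

Our main result, Theorem 5.4, treats the recursively averaged gradient of [1, Section 5.2]. With the best weights found there, the analysis requires $\sum_k\gamma_k^{1+\tau/3}<\infty$. We show that the exact condition, over all positive nonsummable deterministic weights, is
$$\sum_k\gamma_k^{1+\tau/(1+2\tau)}<\infty .$$
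Every ergodic exponent below $\tau/(1+3\tau)$ is attainable, and no larger exponent is. For $\tau=1/2$, the limit moves from $1/7$ to $1/5$.

The averaged estimator was analyzed for Frank–Wolfe by Mokhtari, Hassani and Karbasi [3]. Ghadimi [4] obtained the exponent $\tau/(1+2\tau)$ with mini-batches and no affine constraint, and our upper bound rests on the same balance between noise and smoothness. Methods with an increasing penalty have faster guarantees. For $\tau=1$, they reach $k^{-1/2}$ with exact gradients [5, 6], and an expected objective residual of order $k^{-1/3}$ with the averaged estimator [7]. Our lower bound shows that no tuning within the framework of [1] recovers the latter rate.

Known lower bounds for linear minimization methods use sparsity on the simplex [8, 9], non-Euclidean geometry [10], or chains of coordinates [11]. Bolte, Combettes and Pauwels [12] showed that primal Frank–Wolfe iterates can fail to converge. To our knowledge, neither the necessity of the conditions of [1] nor the threshold above was known.

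We borrow three ideas: the simplex and chain examples, the use of noise to delay progress along a chain [13], and the construction of a function from prescribed gradients [14, 15]. The additional ingredients are as follows.

- A box attached to each vertex cancels the sampled gradients one by one, whatever their weights.
- A negative Sobolev norm on the simplex produces the sharp Hölder exponent.
- A choice of signs turns a nonsummable gap into oscillation of the multiplier.

Our lower bounds concern ICGALP and are not oracle complexity bounds. The examples depend on the parameter sequences and use specified rules for ties in the oracle. Those of Proposition 4.4 and Theorem 5.4 are infinite-dimensional. In the latter, the sample losses are differentiable and the noise is bounded, as [1, Proposition 5.6] requires. We do not claim that the individual losses are convex or uniformly smooth.

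### 1.3 Organization

Section 2 collects three analytic tools, and Section 3 recalls the algorithm. Section 4 proves the converse theorem. Section 5 establishes the threshold for variance reduction, and Section 6 concludes.

## 2 Notation and Preliminaries

All Hilbert spaces are real and separable. We write $(e_j)$ for the canonical basis of $\ell^2$, $u(j)$ for the coordinates of $u$, and $\iota_{\mathcal C}$ for the indicator function of $\mathcal C$. The Moreau envelope of $g$ is $g^\beta$. It is convex, and its gradient $(\mathrm{Id}-\operatorname{prox}_{\beta g})/\beta$ is $1/\beta$-Lipschitz.

The letter $C$ denotes constants that depend only on $\tau$. We set
$$q=1+\frac1\tau,\qquad \alpha=\frac{2\tau}{1+2\tau},\qquad p=1+\frac\alpha2=\frac{1+3\tau}{1+2\tau}.$$
Thus $q\ge2$, $\alpha\le2/3$ and $\tau(1-\alpha)=\alpha/2$.

**Proposition 2.1** (Convex extension). *Let $(x_i,f_i,g_i)$ be a family in $\mathcal H\times\mathbb R\times\mathcal H$. Suppose that, for some $\delta>0$ and all $i,j$,*
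$$f_j\ge f_i+\langle g_i,x_j-x_i\rangle+\delta\|g_j-g_i\|^q .$$
*Then there is a convex $f:\mathcal H\to\mathbb R$ with $\tau$-Hölder gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*Proof.* This is [15, Theorem 4.11] with the modulus $t\mapsto t^\tau$. ∎

Let $\mathcal U=L^2([-\frac12,\frac12];\mathbb C)$, regarded as a real Hilbert space, and let $\vartheta=\frac12-\frac1q\in[0,\frac12[$. Define
$$\phi_j(\theta)=|\theta|^{-\vartheta}e^{2\pi\mathrm ij\theta},\qquad \phi'_j(\theta)=|\theta|^{\vartheta}e^{2\pi\mathrm ij\theta}.$$
The $\phi_j$ all have the same finite norm, and the two families are biorthogonal. For finitely supported real sequences, put $Bu=\sum_ju(j)\phi_j$ and $B'G=\sum_jG(j)\phi'_j$. Then $\langle B'G,Bu\rangle=\langle G,u\rangle$. We also write $\mathrm{TV}(G)=\sum_{j\in\mathbb Z}|G(j+1)-G(j)|$, with $G$ extended by zero.

The next lemma is a standard inequality of Gagliardo–Nirenberg type.

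**Lemma 2.2.** *Every finitely supported $G$ satisfies $\|B'G\|^q\le C\,\mathrm{TV}(G)^{q-2}\|G\|^2$.*

*Proof.* Let $G\ne0$ and $\widehat G(\theta)=\sum_jG(j)e^{2\pi\mathrm ij\theta}$. Since $|1-e^{2\pi\mathrm i\theta}|\ge4|\theta|$, we have $|\widehat G(\theta)|\le\mathrm{TV}(G)/(4|\theta|)$. Use Parseval's identity on $|\theta|\le R$ and this bound elsewhere. For every $R>0$, this gives
$$\|B'G\|^2\le R^{2\vartheta}\|G\|^2+C\,\mathrm{TV}(G)^2R^{2\vartheta-1}.$$
Take $R=\mathrm{TV}(G)^2/\|G\|^2$ and raise both sides to the power $q/2$. ∎

**Lemma 2.3.** *Let every point of $\mathcal X\subset\mathcal H$ be isolated in $\mathcal X$, and let $(n_z)_{z\in\mathcal X}$ be unit vectors. There is a Fréchet differentiable $\psi:\mathcal H\to\mathbb R$ with bounded gradient such that $\nabla\psi(z)=n_z$ for all $z\in\mathcal X$.*

*Proof.* Let $d_z=\min\{1,\operatorname{dist}(z,\mathcal X\setminus\{z\})\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty[$, and put
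$$\psi_z(x)=\langle n_z,x-z\rangle\,\chi\big(16\|x-z\|^2/d_z^4\big),\qquad\psi=\sum_z\psi_z .$$
The $\psi_z$ have disjoint supports and uniformly bounded gradients, and $\nabla\psi_z(z)=n_z$.

Fix $x$. All points $z$ but at most one satisfy $\|x-z\|\ge d_z/2$. For such $z$, and $x'$ in the support of $\psi_z$, we have $\|x'-x\|\ge d_z/4$. Hence $|\psi_z(x')|\le d_z^2/4\le4\|x'-x\|^2$. The sum of these terms therefore has derivative zero at $x$, and the remaining term is smooth. ∎

## 3 Algorithm and Assumptions

Let $\mathcal C=\operatorname{dom}h$. A *run* of ICGALP starts from $x_0\in\mathcal C$ and $\mu_0\in\operatorname{ran}A$, and satisfies
$$\begin{aligned}
&z_k=\nabla f(x_k)+T^*\nabla g^{\beta_k}(Tx_k)+A^*\big(\mu_k+\rho_k(Ax_k-b)\big)+\lambda_k,\\
&h(s_k)+\langle z_k,s_k\rangle\le\min_s\{h(s)+\langle z_k,s\rangle\}+\lambda_k^s,\\
&x_{k+1}=(1-\gamma_k)x_k+\gamma_ks_k,\\
&\mu_{k+1}=\mu_k+\tfrac{\gamma_k}{c}(Ax_{k+1}-b).
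\end{aligned}$$
Here $c>0$, and $\lambda_k\in\mathcal H_p$ and $\lambda_k^s\ge0$ are errors, possibly random. The choice of $s_k$ is measurable and does not depend on future randomness.

### 3.1 Assumptions on the functions

We call $(\mathscr P)$ *admissible* when the following hold.

- **(A.1)** The functions $f$ and $g$ are convex and real-valued, $\nabla f$ is $\tau$-Hölder, and $g$ is Lipschitz.
- **(A.2)** The set $\mathcal C$ is closed and bounded, and $h$ is convex and Lipschitz on $\mathcal C$.
- **(A.3)** The operators $T$ and $A$ are bounded and linear, $\operatorname{ran}A$ is closed, and $\mathcal L$ has a saddle point.
- **(A.4)** The set $A^{-1}(b)$ meets the interior of $\mathcal C$.

Such problems satisfy all the structural assumptions of [1], with curvature function $\gamma\mapsto\gamma^{1+\tau}$.

### 3.2 Assumptions on the parameters and error terms

The parameters are deterministic, and the following conditions are in force throughout.

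- **(S.1)** The sequence $(\gamma_k)\subset\,]0,1]$ is nonincreasing, tends to $0$, is not summable, and satisfies $\gamma_k\le\overline M\gamma_{k+1}$ for some $\overline M$.
- **(S.2)** The sequence $(\beta_k)$ is positive, nonincreasing, and tends to $0$.
- **(S.3)** The sequence $(\rho_k)$ is nondecreasing, $2\overline M/c<\rho_0\le\rho_k\le\bar\rho<\infty$, and $(1-\gamma_{k+1})\rho_{k+1}-\rho_k+(2\gamma_k-\gamma_k^2)/c\le\gamma_{k+1}$.

These are the parameter conditions of the optimality theorem in [1], with summability replaced by $\gamma_k\to0$. Any constant penalty larger than $2\overline M/c$ satisfies (S.3).

**Theorem 3.1** ([1, Theorem 4.11]). *On an admissible problem, (W) and (R) hold almost surely whenever*
$$\sum_k\gamma_k\Big(\gamma_k^\tau+\frac{\gamma_k}{\beta_k}+\beta_k+\mathbb E\|\lambda_k\|+\mathbb E\lambda_k^s\Big)<\infty .$$

The hypothesis in [1] uses conditional expectations. It follows from the one above by Tonelli's theorem.

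## 4 Main Results

### 4.1 Preparatory Results

Define $\kappa>0$ by $\kappa^2(\bar\rho+2/c)=1/8$. A *model problem* has variable $x=(\xi,t,a)\in X\times\mathbb R\times\mathbb R$, where $X$ is a Hilbert space, and data
$$h(x)=t+\iota_{\mathcal C}(x),\qquad Ax=\kappa a,\qquad b=0,\qquad 0\in\mathcal C\subset\{|a|\le t\le1\}.$$
We require (A.1) and (A.2). We also require that $f$ and $g\circ T$ depend only on $\xi$, and that their sum be nonnegative and vanish at $0$.

Write $t(x)$ and $a(x)$ for the last two coordinates of $x$. The pair $(0,0)$ is a saddle point, and
$$\mathcal L(x,0)-\mathcal L(0,0)\ge t(x).\tag{4.1}$$
Unless stated otherwise, $\mu_0=0$ and $\lambda_k\in X$. At step $k$, the oracle minimizes over $\mathcal C$ the *cost*
$$\langle v_k,\xi\rangle+t+m_ka,\qquad m_k=\kappa(\mu_k+\rho_kAx_k),\tag{4.2}$$
where $v_k$ is the $X$-component of $z_k$. Finally, let $S_k=\frac{\kappa^2}c\sum_{i<k}\gamma_ia(s_i)$.

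**Lemma 4.1.** *In a model problem, the numbers $S_k$, $\kappa\mu_k$ and $m_k$ differ pairwise by at most $1/8$, and $|S_{k+1}-S_k|\le1/16$. If $(\mu_k)$ does not converge, then both (W) and (R) fail.*

*Proof.* The primal update gives
$$\gamma_i\big(a(s_i)-a(x_{i+1})\big)=(1-\gamma_i)\big(a(x_{i+1})-a(x_i)\big).$$
Since $|a|\le1$ and $(1-\gamma_i)$ is nondecreasing in $[0,1]$, summation by parts bounds the partial sums of the right side by $2$ in absolute value. Thus $|\kappa\mu_k-S_k|\le2\kappa^2/c$. Moreover, $|m_k-\kappa\mu_k|\le\kappa^2\bar\rho$ and $|S_{k+1}-S_k|\le\kappa^2/c$.

Lastly, $\sum_{k\le K}|\mu_{k+1}-\mu_k|\le(\kappa/c)\,\Gamma_K\,t(\bar x_K)$. By (4.1), property (R) forces $(\mu_k)$ to converge. ∎

**Lemma 4.2** (Adding a Slater point). *Consider a run on a model problem for which $\|v_k\|$ and $|m_k|$ are bounded by a deterministic constant. After a zero coordinate is appended, it is a run on an admissible problem with saddle point $(0,0)$. The errors, multipliers and Lagrangian values are unchanged.*

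*Proof.* Let $\Lambda>1$ exceed the supremum of the norms of the functionals (4.2). Add a real variable $\ell$, on which $f$, $T$ and $A$ do not depend, and set
$$\mathcal C'=\{(x,\ell):\operatorname{dist}(x,\mathcal C)\le\ell\le1\},\qquad h'=t+\Lambda\ell+\iota_{\mathcal C'}.$$
If $\ell>0$, replacing $(x,\ell)$ by $(\operatorname{proj}_{\mathcal C}x,0)$ strictly decreases the cost. The oracle therefore has the same minimum and minimizers as before. Since $h'\ge0$, the pair $(0,0)$ remains a saddle point. The point $(0,1/2)$ is feasible and interior to $\mathcal C'$. ∎

We now describe the device that makes the multiplier oscillate. Let $y^{(l)}\to0$ in a Hilbert space, and let $t^{(l)}\in\,]0,1]$ tend to $0$, where $l\ge1$. For signs $\sigma=(\sigma_l)$ with $\sigma_1=1$ and $\sigma_2=-1$, define the *atoms*
$$d^{(0)}=0,\qquad d^{(l)}=\big(y^{(l)},t^{(l)},\sigma_lt^{(l)}\big).$$
Let $D_\sigma$ be their closed convex hull.

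Run the primal and dual updates on $D_\sigma$ from $x_0=0$, with the cost (4.2), and let $y_k$ be the first component of $x_k$. Suppose that $v_k$ is a function of $(y_0,\dots,y_k)$, and that this function does not depend on $\sigma$. The oracle returns the cheapest atom of least index. Such an atom exists because the costs tend to $0$ as $l\to\infty$.

**Lemma 4.3** (Choice of signs). *Assume the following for all $\sigma$ and $k$:*

- *$\|v_k\|\le1$, and $\langle v_k,y^{(l)}\rangle\le0$ for every $l$;*
- *either $v_k=0$, or $\langle v_k,y^{(l)}\rangle<-2t^{(l)}$ for some $l$.*

*Then:*

*(i) The sequence $(m_k)$ is bounded for every $\sigma$.*

*(ii) Suppose also that, for every $\sigma$, one has $\sum_k\gamma_kt(s_k)=\infty$ and $\langle v_k,y^{(l)}\rangle\to0$ for each $l$. Then $(\mu_k)$ fails to converge for some $\sigma$.*

*Proof.* (i) Let $Y=\sup_l\|y^{(l)}\|$. If $m_k>1+Y/t^{(2)}$, then $d^{(2)}$ costs less than $-Y$, while every atom with $a\ge0$ costs at least $-Y$. Hence $S_{k+1}\le S_k$. Symmetrically, $S_{k+1}\ge S_k$ if $m_k<-1-Y/t^{(1)}$. Lemma 4.1 now gives boundedness.

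(ii) We make two observations.

First, given $\sigma$ and $K$, changing signs of sufficiently large index does not affect the first $K$ steps. If $v_k=0$ and $|m_k|\le1$, the oracle returns $d^{(0)}$ whatever the signs. In every other case the minimum cost is negative: use $d^{(1)}$ or $d^{(2)}$ when $|m_k|>1$, and the second assumption otherwise. Atoms of large index then cannot compete, with either sign. Induction on $k$ proves the claim.

Second, if $\sigma_l=1$ for all large $l$, then $m_k>1/2$ infinitely often. Otherwise, each of the finitely many atoms with $\sigma_l=-1$ eventually costs at least $\langle v_k,y^{(l)}\rangle+t^{(l)}/2>0$. Then $a(s_k)=t(s_k)$ for large $k$, so $S_k\to\infty$, contradicting (i). Symmetrically, an eventually negative sign sequence gives $m_k<-1/2$ infinitely often.

Start with an eventually positive $\sigma$ and select a time at which $m_k>1/2$. Freeze enough signs to preserve the run up to that time, and make all the others negative. Select a later time at which $m_k<-1/2$, freeze more signs, and continue alternately. For the limiting sign sequence, $\kappa\mu_k>3/8$ and $\kappa\mu_k<-3/8$ both occur infinitely often. ∎

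### 4.2 Necessity of summability

Let $(\varepsilon_k)$ and $(\varepsilon'_k)$ be bounded nonnegative sequences. They serve as error tolerances.

**Proposition 4.4** (Curvature and errors). *Suppose that*
$$\sum_k\gamma_k\min\{1,\gamma_k^\tau+\gamma_k/\beta_k+\varepsilon_k+\varepsilon'_k\}=\infty.$$
*Then (W) and (R) fail surely for a run on an admissible problem with $\|\lambda_k\|=\varepsilon_k$ and $\lambda_k^s=\varepsilon'_k$. The errors $\lambda_k$ can be taken independent and symmetric.*

*Proof.* Take $\xi=(u,\zeta)\in\ell^2\times\ell^2$, $f=\|u\|^{1+\tau}/(1+\tau)$, $Tx=u$ and $g=\|\cdot\|$. Let $\lambda_k=(0,\varepsilon_k\eta_ke_k)$, where the $\eta_k$ are independent uniform signs. Put
$$\chi_k=\gamma_k^\tau+\min\{1,\gamma_k/\beta_k\},\qquad t^{(k)}=\tfrac14\min\{1,(1-\gamma_k)\chi_k+\varepsilon_k+\varepsilon'_k\}.$$
Since $\gamma_k\to0$, we have $\sum_k\gamma_kt^{(k)}=\infty$.

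Choose $\sigma_k=1$ until the sum $\frac{\kappa^2}c\sum_{i<k}\gamma_i\sigma_it^{(i)}$ exceeds $1/2$. Then choose $\sigma_k=-1$ until it falls below $-1/2$, and repeat. This sum oscillates forever within $[-9/16,9/16]$.

Let $\mathcal C$ be the closed convex hull of $0$, the initial point $x_0=(-\gamma_0e_0,0,0,0)$, and the points
$$d_k^\pm=\Big((1-\gamma_k)e_k-\frac{\gamma_{k+1}}{\gamma_k}e_{k+1},\ \pm e_k,\ t^{(k)},\ \sigma_kt^{(k)}\Big),\qquad k\ge0.$$
We show by induction that $u_k=-\gamma_ke_k$ and that $s_k=d_k^{-\eta_k}$ is a valid oracle answer.

At step $k$, the induction hypothesis gives $v_k=(-\chi_ke_k,\varepsilon_k\eta_ke_k)$, and Lemma 4.1 gives $|m_k|\le1$. The points $0$, $x_0$ and $d_j^\pm$ for $j\ne k$ therefore have nonnegative cost. The cheaper of the two remaining points is $d_k^{-\eta_k}$. Its cost is at most
$$-(1-\gamma_k)\chi_k-\varepsilon_k+2t^{(k)}\le\varepsilon'_k.$$
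It is thus an $\varepsilon'_k$-minimizer, and the update gives $u_{k+1}=-\gamma_{k+1}e_{k+1}$.

The oscillating sum above is $S_k$. Lemmas 4.1 and 4.2 complete the proof. ∎

**Proposition 4.5** (Smoothing). *If $\sum_k\gamma_k\beta_k=\infty$, then (W) and (R) fail for an exact run on an admissible problem in $\mathbb R^4$.*

*Proof.* Take $X=\mathbb R$, $f(y)=-y$, $Tx=y$ and $g(y)=y_+$. Choose $0=K_1<K_2<\cdots$ with $\sum_{K_l\le k<K_{l+1}}\gamma_k\beta_k\ge1$. Let $\mathcal C=D_\sigma$, where
$$y^{(l)}=\min\{1,\beta_{K_l}/4\},\qquad t^{(l)}=y^{(l)}/l.$$
Here $v_k=-(1-y_k/\beta_k)_+$. Lemma 4.3(i) applies, so $\bar m=\sup_k|m_k|$ is finite. We check the two hypotheses of part (ii).

Fix $\delta>0$ and $l\ge2(1+\bar m)/\delta$. Whenever $|v_k|\ge\delta$, the atom $d^{(l)}$ costs at most $-\delta y^{(l)}/2$. An atom with first coordinate $y$ costs at least $-(1+\bar m)y$. At these steps, the first coordinate of $s_k$ is therefore bounded away from $0$, and it exceeds $\beta_k$ for large $k$. Since $\beta_{k+1}\le\beta_k$, it follows that $|v_{k+1}|\le(1-\gamma_k)|v_k|$.

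At every step we also have $|v_{k+1}|\le|v_k|+\gamma_k$. By (S.1), $\limsup_k|v_k|\le\delta$. Hence $v_k\to0$, and $y_k\ge\beta_k/2$ for large $k$.

For each $l$, the inequality $t\ge(y-y^{(l+1)})/l$ holds at all atoms, and hence on $D_\sigma$. Consequently, $t(x_k)\ge\beta_k/(4l)$ for large $l$ and $K_l\le k<K_{l+1}$. This gives
$$\sum_{k<K}\gamma_kt(s_k)=t(x_K)+\sum_{k<K}\gamma_kt(x_k)\longrightarrow\infty .$$
We conclude by Lemmas 4.3(ii), 4.1 and 4.2. ∎

**Theorem 4.6** (Converse). *Suppose that $\gamma_k=O(\beta_k)$. The following statements are equivalent.*

*(i) $\sum_k\gamma_k(\gamma_k^\tau+\gamma_k/\beta_k+\beta_k+\varepsilon_k+\varepsilon'_k)<\infty$.*

*(ii) Property (W) holds almost surely for every admissible problem and every run with $\|\lambda_k\|\le\varepsilon_k$ and $\lambda_k^s\le\varepsilon'_k$.*

*(iii) Property (R) holds almost surely for all these problems and runs.*

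*Proof.* Theorem 3.1 shows that (i) implies (ii) and (iii). The sequence $\gamma_k^\tau+\gamma_k/\beta_k+\varepsilon_k+\varepsilon'_k$ is bounded, so truncating it at $1$ does not affect summability against $\gamma_k$. If (i) fails, Proposition 4.4 or 4.5 therefore applies. ∎

**Corollary 4.7.** *There is a sequence $(\beta_k)$ for which all exact runs on admissible problems satisfy (W) if and only if $\sum_k\gamma_k^{1+\min\{\tau,1/2\}}<\infty$. The same holds for (R).*

*Proof.* For sufficiency, take $\beta_k=\sqrt{\gamma_k}$. For necessity, combine Propositions 4.4 and 4.5 with the inequality $\sqrt{\gamma_k}\le\beta_k+\min\{1,\gamma_k/\beta_k\}$. ∎

## 5 Stochastic Gradients with Variance Reduction

Let $f(x)=\mathbb E\,L(x,\eta)$, where each $L(\cdot,\eta)$ is differentiable, and let $(\eta_k)$ be independent copies of $\eta$. Following [1, Section 5.2], replace $\nabla f(x_k)$ by
$$\widehat\nabla_k=(1-\nu_k)\widehat\nabla_{k-1}+\nu_k\nabla L(x_k,\eta_k),\qquad\widehat\nabla_{-1}=0 .$$
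All other computations are exact, so $\lambda_k=\widehat\nabla_k-\nabla f(x_k)$ and $\lambda_k^s=0$. We assume the following.

- **(E.1)** On $\mathcal C$, one has $\mathbb E\nabla L(x,\eta)=\nabla f(x)$, and $\mathbb E\|\nabla L(x,\eta)-\nabla f(x)\|^2$ is bounded.
- **(E.2)** The weights $\nu_k\in\,]0,1]$ are deterministic, and $\sum_k\nu_k=\infty$.

No monotonicity of the weights is required. With $w_{k,i}=\nu_i\prod_{i<l\le k}(1-\nu_l)$, we have
$$\widehat\nabla_k=\sum_{i\le k}w_{k,i}\nabla L(x_i,\eta_i),\qquad W_k:=\sum_{i\le k}w_{k,i}\in[\nu_0,1].$$
By (E.2), $w_{k,i}\to0$ as $k\to\infty$ for each $i$.

### 5.1 An improved error estimate

**Lemma 5.1.** *Consider an admissible problem satisfying (E.1). If $\sum_k\gamma_k^p<\infty$ and $\nu_k=\gamma_k^\alpha$, then $\sum_k\gamma_k\mathbb E\|\lambda_k\|<\infty$.*

*Proof.* Decompose the error as
$$\lambda_k=\sum_{i\le k}w_{k,i}\big(\nabla L(x_i,\eta_i)-\nabla f(x_i)\big)+\sum_{i\le k}w_{k,i}\big(\nabla f(x_i)-\nabla f(x_k)\big)-(1-W_k)\nabla f(x_k).$$
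Put $V_k=\sum_iw_{k,i}^2$ and $H_k=\sum_iw_{k,i}\sum_{i\le l<k}\gamma_l$. The first sum consists of martingale differences. In the second, use $\|x_k-x_i\|\le\operatorname{diam}(\mathcal C)\sum_{i\le l<k}\gamma_l$ and Jensen's inequality. We obtain
$$\mathbb E\|\lambda_k\|=O\big(V_k^{1/2}+H_k^\tau+1-W_k\big).$$

Give all quantities of index $-1$ the value $0$. For the last term,
$$\sum_k\gamma_k(1-W_k)\le\sum_k\nu_k(1-W_{k-1})=\sum_k(W_k-W_{k-1})\le1.$$
For the other two, we have $V_k\le(1-\nu_k)V_{k-1}+\nu_k^2$ and $H_k\le(1-\nu_k)(H_{k-1}+\gamma_{k-1})$. Hence
$$\nu_kV_k\le V_{k-1}-V_k+2\nu_k^2,\qquad\nu_kH_k\le H_{k-1}-H_k+\gamma_{k-1}.$$
Multiply these inequalities by the nonincreasing sequences $\gamma_k^{1-3\alpha/2}$ and $\gamma_k^{\alpha/2}$, respectively. Summation by parts gives
$$\sum_k\gamma_k^{1-\alpha/2}V_k\le2\sum_k\gamma_k^p,\qquad\sum_k\gamma_k^{3\alpha/2}H_k\le\sum_k\gamma_k^p .$$
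Finally, comparing $V_k$ with $\gamma_k^\alpha$ and $H_k$ with $\gamma_k^{1-\alpha}$ shows that
$$\gamma_kV_k^{1/2}\le\gamma_k^p+\gamma_k^{1-\alpha/2}V_k,\qquad\gamma_kH_k^\tau\le\gamma_k^p+\gamma_k^{3\alpha/2}H_k .$$
Both right sides are summable. ∎

### 5.2 A slow trajectory

In the lower bound, the noise will keep the oracle at one vertex of a simplex for a block of about $\gamma_k^{-\alpha}$ iterations. We first describe the resulting path.

Partition $\mathbb N$ into consecutive intervals, called *epochs*, on each of which the steps sum to a number in $[1,2[$. If $k$ belongs to an epoch whose smallest step is $\underline\gamma$, put $E_k=\underline\gamma^{\alpha/2}$. The sequence $(E_k)$ is nonincreasing and tends to $0$. On every epoch after the first, $\gamma_k^{\alpha/2}$ is at most the value of $E$ on the preceding epoch. Therefore
$$\sum_{k\le K}\gamma_k^p\le2+2\sum_{k\le K}\gamma_kE_k.\tag{5.1}$$

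Cut each epoch into successive minimal intervals whose steps sum to at least $\underline\gamma^{1-\alpha}$, and attach any remainder to the last interval. Denote the resulting *blocks* by $I_j=[k_j,k_{j+1}[$, for $j\ge0$. Set
$$\epsilon_j=E_{k_j},\qquad P_0=1,\qquad P_j=1-\prod_{k\in I_j}(1-\gamma_k)\quad(j\ge1).$$
A minimal interval has at most $\lceil\underline\gamma^{-\alpha}\rceil$ elements, and a remainder has fewer than $\underline\gamma^{-\alpha}$. Also, $1-e^{-s}\ge s/2$ on $[0,1]$. Thus
$$|I_j|\le3\epsilon_j^{-2},\qquad P_j\ge\tfrac12\epsilon_j^{1/\tau}.\tag{5.2}$$

Define probability vectors by $u_0=e_0$ and $u_{k+1}=(1-\gamma_k)u_k+\gamma_ke_j$ for $k\in I_j$. Let
$$\tilde u_k(j)=\sqrt{\epsilon_j/P_j}\;u_k(j),\qquad G_k(j)=\epsilon_j\,u_k(j)/P_j .$$
The ratio $u_k(j)/P_j$ vanishes for $k<k_j$ and lies in $[0,1]$ for $k\in I_j$. Afterwards,
$$u_k(j)/P_j=\prod_{k_{j+1}\le i<k}(1-\gamma_i)\qquad(k\ge k_{j+1}).\tag{5.3}$$
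In particular, $0\le G_k(j)\le\epsilon_j$ and $G_{k_{j+1}}(j)=\epsilon_j$. Moreover, $u_k(j)\to0$ for each $j$.

**Lemma 5.2.** *(i) One has $\|\tilde u_k\|^2\ge E_k/3$ for all $k$, and $\tilde u_k\to0$.*

*(ii) For all $k,k'$ and all $\omega,\omega'\in[0,2]$,*
$$\|B'(\omega G_k-\omega'G_{k'})\|^q\le C\,\|\omega\tilde u_k-\omega'\tilde u_{k'}\|^2 .$$

*Proof.* (i) Let $N_k=\sum_ju_k(j)^2/P_j$, so that $\|\tilde u_k\|^2\ge E_kN_k$. We have $N_k=1$ for $k\le k_1$. For $j\ge1$ and $k_j\le k\le k_{j+1}$,
$$N_k=(1-u_k(j))^2N_{k_j}+u_k(j)^2/P_j .$$
Suppose $N_{k_j}\ge1/2$. Then $N_{k_{j+1}}\ge(1-P_j)^2/2+P_j\ge1/2$. Within the block, $N_k\ge\min_s\{(1-s)^2/2+s^2\}=1/3$. The lower bound follows by induction on $j$.

For the limit, $\|\tilde u_k\|^2\le\sum_j\epsilon_ju_k(j)\to0$, because $\epsilon_j\to0$ and each coordinate of $u_k$ tends to $0$.

(ii) Put $G=\omega G_k-\omega'G_{k'}$ and $\Delta=\|\omega\tilde u_k-\omega'\tilde u_{k'}\|$. By (5.2),
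$$\Delta^2=\sum_j\frac{P_j}{\epsilon_j}G(j)^2\ge\frac12\sum_j\epsilon_j^{q-2}G(j)^2.\tag{5.4}$$
If $q=2$, Parseval's identity concludes the proof.

Suppose $q>2$, and let $k$ and $k'$ lie in the epochs numbered $N$ and $N'$. Let $G^n$ be the restriction of $G$ to the blocks of epoch $n$. On these blocks, $\epsilon_j$ has a constant value $\epsilon$.

By (5.3), the sequence $j\mapsto u_k(j)/P_j$ is nondecreasing before the current block. It vanishes after that block, so it is unimodal. On the blocks of epoch $n$ it is at most $e^{1-|N-n|}$. A nonnegative, finitely supported, unimodal sequence has total variation equal to twice its maximum. Hence
$$\mathrm{TV}(G^n)\le4e\,\epsilon\,\big(e^{-|N-n|}+e^{-|N'-n|}\big).$$
Lemma 2.2 and (5.4) now give
$$\|B'G^n\|\le C\big(e^{-|N-n|}+e^{-|N'-n|}\big)^{1-2/q}\Delta^{2/q}.$$
Summing over $n$ proves the claim. ∎

The next function converts the size of $\tilde u_k$ into a gradient component of fixed sign, which averaging cannot remove. Let $\varrho_l=2^{-l}$ for $l\ge1$. On $\ell^2\times\ell^2$, define
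$$F(u,y)=\sum_{l\ge1}\varrho_l\big(\|u\|-y(l)-\varrho_l\big)_+,\qquad\Psi(u,y)=\tfrac12\|u\|^2+F^1(u,y),$$
where $F^1$ is the Moreau envelope with parameter $1$. The function $\Psi$ is convex and nonnegative, vanishes at $0$, and has a $2$-Lipschitz gradient.

**Lemma 5.3.** *Suppose that $u\ne0$ and $0\le y(l)\le\varrho_l$ for all $l$. Then $\nabla\Psi(u,y)=(\omega u,-Q)$, where $\omega\in[1,2]$ and $0\le Q(l)\le\varrho_l$. Moreover, $Q(l)=\varrho_l$ if $\|u\|\ge9\varrho_l$, and $Q(l)=0$ if $\|u\|\le\varrho_l$.*

*Proof.* For $R\ge0$, put $Q_R(l)=\min\{\varrho_l,(R-y(l)-\varrho_l)_+\}$. The sum of these numbers is continuous in $R$ and is at most $\sum_{\varrho_l<R}\varrho_l\le2R$. Hence some $R\in[\|u\|/3,\|u\|]$ satisfies $R+\sum_lQ_R(l)=\|u\|$.

Write $Q=Q_R$. For each $l$, the number $Q(l)$ is a subgradient of $\varrho_l(\cdot)_+$ at $R-y(l)-Q(l)-\varrho_l$. It follows that
$$\big((1-R/\|u\|)u,\,-Q\big)\in\partial F\big(Ru/\|u\|,\;y+Q\big).$$
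Thus $(Ru/\|u\|,y+Q)=\operatorname{prox}_F(u,y)$, and the formula holds with $\omega=2-R/\|u\|$. The last two assertions follow from $R\ge3\varrho_l$ and $R\le\varrho_l$, respectively. ∎

### 5.3 The exact threshold

**Theorem 5.4** (Variance reduction). *Let $p=(1+3\tau)/(1+2\tau)$, and assume (S.1)–(S.3).*

*(i) Suppose $\sum_k\gamma_k^p<\infty$, and take $\nu_k=\gamma_k^{2\tau/(1+2\tau)}$ and $\beta_k=\sqrt{\gamma_k}$. Then (W) and (R) hold almost surely on every admissible problem satisfying (E.1).*

*(ii) Let $(\nu_k)$ be any weights satisfying (E.2). There is an admissible problem with $g=0$, one scalar constraint, saddle point $(0,0)$, and unbiased, uniformly bounded gradient noise, which has the following property. For some run and some constants $c_1,c_2>0$, every realization and every $K$ satisfy*
$$\mathcal L(\bar x_K,0)-\mathcal L(0,0)\ \ge\ \frac{c_1}{\Gamma_K}\sum_{k\le K}\gamma_k^p\ \ge\ c_2\,(K+1)^{-\tau/(1+3\tau)}.\tag{5.5}$$
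*If $\sum_k\gamma_k^p=\infty$, the problem can be chosen so that, in addition, (W) and (R) fail for every realization.*

*Proof.* Since $p\le\min\{1+\tau,3/2\}$, part (i) follows from Lemma 5.1 and Theorem 3.1.

For (ii), we build a model problem with $X=\mathcal U\times\ell^2\times\ell^2$. We write its variable as $x=(\varphi,\zeta,y,t,a)$.

*Step 1: the coordinates $(y,t,a)$.* Consider the recursion of Lemma 4.3 with
$$y^{(l)}=\varrho_le_l,\qquad t^{(l)}=\tfrac14\nu_0\varrho_l^2,\qquad v_k=-\sum_{i\le k}w_{k,i}Q_i,$$
where $(\omega_i\tilde u_i,-Q_i)=\nabla\Psi(\tilde u_i,y_i)$. Lemma 5.3 applies at each of these points. In particular, $\|v_k\|\le1$ and $-\varrho_l^2\le\langle v_k,y^{(l)}\rangle\le0$.

Let $l_k$ be the least $l$ with $9\varrho_l\le\sqrt{E_k/3}$. Then $l_k\ge2$ and $18\varrho_{l_k}>\sqrt{E_k/3}$. By Lemmas 5.2(i) and 5.3, $Q_i(l_k)=\varrho_{l_k}$ for all $i\le k$. Hence
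$$\langle v_k,y^{(l_k)}\rangle=-W_k\varrho_{l_k}^2\le-4t^{(l_k)}.$$
Lemma 4.3(i) shows that $\bar m=\sup_k|m_k|$ is finite.

The minimum cost at step $k$ is at most $-t^{(l_k)}$. To see this, use $d^{(l_k)}$ if $|m_k|\le2$, and $d^{(1)}$ or $d^{(2)}$ otherwise. On the other hand, every atom $d$ costs at least $-(4/\nu_0+\bar m)\,t(d)$. For every $\sigma$, there is therefore $c_0>0$ such that
$$t(s_k)\ge c_0E_k\qquad\text{for all }k.\tag{5.6}$$

Since $\tilde u_i\to0$, for each $l$ we have $Q_i(l)=0$ for large $i$. Thus $\langle v_k,y^{(l)}\rangle\to0$. If $\sum_k\gamma_k^p=\infty$, then (5.1), (5.6) and Lemma 4.3(ii) provide signs for which $(\mu_k)$ does not converge. If the series converges, choose any signs allowed in that lemma. From now on, $\sigma$, $y_k$, $\omega_k$ and $Q_k$ are fixed and deterministic.

*Step 2: the objective.* On $\mathcal U\times\ell^2$, prescribe the following points, values and gradients:
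$$(Bu_k,y_k),\qquad\Psi(\tilde u_k,y_k),\qquad(\omega_kB'G_k,-Q_k).$$
Also prescribe value $0$ and gradient $0$ at the origin. Biorthogonality gives
$$\langle B'G_k,Bu_{k'}\rangle=\langle\tilde u_k,\tilde u_{k'}\rangle.$$
The linearization error between two of these data points therefore equals the corresponding error for $\Psi$. Since $\Psi$ is convex with $2$-Lipschitz gradient, this error is at least
$$\tfrac14\big(\|\omega_k\tilde u_k-\omega_{k'}\tilde u_{k'}\|^2+\|Q_k-Q_{k'}\|^2\big).$$

By Lemma 5.2(ii) and $\|Q_k-Q_{k'}\|\le1$, this dominates a fixed multiple of the $q$-th power of the distance between the prescribed gradients. Pairs involving the origin are covered by taking $\omega_{k'}=0$ and $Q_{k'}=0$.

Proposition 2.1 yields a convex interpolant $f$ with $\tau$-Hölder gradient. It is nonnegative because $f(0)=0$ and $\nabla f(0)=0$. We regard it as a function of $x$ that does not depend on $(\zeta,t,a)$.

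*Step 3: the domain.* For $i\in I_j$, put
$$\delta_i=\omega_iG_i(j)+\nu_{k_{j+1}}\epsilon_j\in\,]0,3\epsilon_j].$$
Define the box
$$Z_j=\{\zeta\in\ell^2:\ |\zeta(i)|\le\delta_i\text{ for }i\in I_j,\ \ \zeta(i)=0\text{ otherwise}\}.$$
By (5.2), $\|\zeta\|^2\le27$ on $Z_j$. The sets
$$\mathcal C_1=\overline{\operatorname{conv}}\Big(\{0\}\cup\bigcup_j\big(\{\phi_j\}\times Z_j\big)\Big),\qquad\mathcal C=\mathcal C_1\times D_\sigma$$
are therefore bounded. Together with $f$ and $g=0$, they define a model problem.

*Step 4: the noise.* Let the $\eta_k$ be independent uniform signs, and let $x_0=(\phi_0,0,0,0,0)$. We define a candidate run. For $k\in I_j$, the $D_\sigma$-component of $s_k$ is the atom from Step 1, and its $\mathcal C_1$-component is
$$\Big(\phi_j,\ -\sum_{i\in I_j,\ i\le k}\eta_i\delta_ie_i\Big).\tag{5.7}$$
The resulting iterate $x_k$ has $\varphi$-component $Bu_k$ and $y$-component $y_k$.

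Let $\mathcal X_k$ be the finite set of possible values of $x_k$. These sets are disjoint: $\zeta_0=0$, and for $k\ge1$ the last nonzero coordinate of $\zeta_k$ has index $k-1$. Every point of their union is isolated. Indeed, each such point has $\langle\phi'_j,\varphi\rangle>0$ for some $j$, whereas $\langle\phi'_j,Bu_k\rangle=u_k(j)\to0$.

Lemma 2.3 gives a function $\psi$ with bounded gradient and $\nabla\psi=(0,e_k,0,0,0)$ on $\mathcal X_k$. Define
$$L(x,\eta)=f(x)+\eta\,\psi(x).$$
The gradient noise is unbiased and bounded on the whole space.

*Step 5: verification of the run.* Suppose the algorithm has followed the candidate up to $x_k$. Then
$$\widehat\nabla_k=\sum_{i\le k}w_{k,i}\big(\omega_iB'G_i,\ \eta_ie_i,\ -Q_i,\ 0,\ 0\big).$$
The oracle problem separates over $\mathcal C_1\times D_\sigma$. On $D_\sigma$, it is the problem from Step 1. On $\{\phi_j\}\times Z_j$, the minimum cost is
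$$\Pi_k(j)=\sum_{i\le k}w_{k,i}\big(\omega_iG_i(j)-\delta_i\mathbf 1_{I_j}(i)\big).$$
There are three cases.

- If $k<k_j$, then $\Pi_k(j)=0$.
- If $k\in I_j$, the definition of $\delta_i$ gives $-\nu_{k_{j+1}}\epsilon_j\le\Pi_k(j)<0$.
- If $k\ge k_{j+1}$, then $\Pi_k(j)=(1-\nu_k)\Pi_{k-1}(j)+\nu_k\omega_kG_k(j)$. This is nonnegative at $k=k_{j+1}$, where $\omega_kG_k(j)\ge\epsilon_j$, and it remains nonnegative afterwards.

The minimum over $\mathcal C_1$ is thus attained in the current block, at the point (5.7). By induction, the candidate is a run with an exact linear minimization oracle. Its multipliers are those of Step 1. The vectors $\widehat\nabla_k$ are uniformly bounded, so Lemma 4.2 makes the problem admissible.

*Step 6: the bounds.* The points $s_0,\dots,s_k$ carry total weight at least $\gamma_0$ in $x_{k+1}$. By (5.6) and the monotonicity of $(E_k)$,
$$t(x_{k+1})\ge c_0\gamma_0E_k.\tag{5.8}$$
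Combine this with (4.1), (5.1) and $\sum_{k\le K}\gamma_kE_k\ge\gamma_0E_0$. This proves the first inequality in (5.5).

For the second, Hölder's inequality gives $\Gamma_K\le(K+1)^{1-1/p}\big(\sum_{k\le K}\gamma_k^p\big)^{1/p}$. Hence
$$\frac1{\Gamma_K}\sum_{k\le K}\gamma_k^p\ge\gamma_0^{p-1}(K+1)^{-(1-1/p)},$$
and $1-1/p=\tau/(1+3\tau)$. The last assertion of the theorem follows from Step 1 and Lemma 4.1. ∎

**Example 5.5.** Let $\gamma_k=(k+1)^{r-1}$ with $0<r<1$, so that $\Gamma_K$ has order $K^r$. Weights satisfying (E.2) that guarantee (W) and (R) exist exactly when
$$r<\frac{\tau}{1+3\tau}.$$
The range obtained in [1, Example 5.7] is $r<\tau/(3+\tau)$. For $\tau=1$, both ranges are $r<1/4$. Already at $r=1/4$, every choice of weights satisfying (E.2) admits a problem on which the multipliers fail to converge.

**Remark 5.6.** For these steps, choosing another convex combination of $x_1,\dots,x_K$ as the output cannot improve the worst-case exponent.

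Suppose first that $r\ge\tau/(1+3\tau)$. By (5.8), every such combination has gap at least a constant times $E_K$. This quantity has order $K^{-(1-r)\alpha/2}\ge K^{-\tau/(1+3\tau)}$.

For smaller $r$, we use a problem that depends on $K$. Let $f=g=0$ and $\delta=1/(1+\Gamma_K)$. In the $(t,a)$-plane, take $\mathcal C=\operatorname{conv}\{(0,0),(\delta,\pm\delta)\}$, and start from $x_0=(\delta,\delta)$ and $\mu_0=-2/\kappa$. By induction, $m_k\le-2+1/8$ and $s_k=x_k=x_0$ for $k\le K$. Every combination then has gap $\delta$, which is of order $K^{-r}$. Lemma 4.2 applies with constants independent of $K$.

## 6 Conclusion

Under the conditions of Theorem 4.6, the summability hypotheses of [1] characterize both the convergence of the multipliers and the ergodic rate. For the averaged stochastic gradient with bounded variance, the step size condition of [1] can be weakened when $\tau<1$. The exact threshold is $(\gamma_k)\in\ell^{(1+3\tau)/(1+2\tau)}$, and the limiting ergodic exponent is $\tau/(1+3\tau)$.

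A faster guarantee requires stronger assumptions or a change to the method, such as an unbounded penalty, a different dual step or a different estimator. We have not determined the threshold in a fixed finite dimension, or when every sample loss is smooth and convex.
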